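# A Short Proof of the Finite Global Certificate for Invariant-Ellipsoid Control from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a simpler proof of a theorem of Dinh, Dogadin, and Peregudin. The theorem states that their data-based search stops with a stabilising gain and an invariant ellipsoid whose output trace is within any prescribed tolerance of the infimum over a Lyapunov family of ellipsoids. We keep their algorithm and hypotheses: a controllable and observable discrete-time plant, a positive definite input penalty without cross terms, a nonzero disturbance channel, exact full-rank data that include the disturbances, and exact arithmetic. The original proof relies on convergence of Riccati iteration to the stabilising infinite-horizon LQR solution. Ours uses no infinite-horizon LQR theory. A multiple of one matrix that the algorithm already computes satisfies a strict Bellman inequality for every gain. This inequality and a trace identity show that accepted gains are admissible, that acceptance eventually occurs, and that the cost bounds close.

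## I. Introduction

Invariant ellipsoids are a classical tool for feedback design under bounded disturbances [2], [3]. In discrete time, minimising their output trace leads to a Riccati equation that depends on a scalar parameter [4]. Dinh, Dogadin, and Peregudin [1] search over this parameter by bisection, running value iteration at each visited point. Their Theorem 1 shows that the search ends with a certified global gap, even when no stabilising gain is known and the infimum is not attained.

Their proof, the only one we know, passes through the optimal controller at each parameter. It cites the theorem that finite-horizon LQR values and gains converge to the stabilising infinite-horizon ones. Continuity near the limit gain then closes the cost gap. A separate eigenvector argument justifies the acceptance test.

Finite iterates can also be analysed directly, and we borrow several ideas for doing so. Bellman inequalities give lower bounds [5], a form of weak duality [6]. A Riccati iterate solves a perturbed algebraic equation, which can be used to test stability [7]. A value function corrected by a storage function can serve as a Lyapunov function when the stage cost is only semidefinite [8]. Relaxed dynamic programming converts a relative residual into a relative cost bound [9], [10]. Closest to our fixed-parameter argument are the stopping criteria of Granzotto et al. [11], [12], which derive stability and near-optimality from small value increments under detectability and stabilisability hypotheses.

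Our contribution is to notice that the algorithm of [1] already contains the storage function such an argument needs. It is $\alpha N$, where $\alpha$ is the ellipsoid parameter and $N$ is the undiscounted $n$-step value matrix, used in [1] only to exclude parameters near one. One short lemma about $\alpha N$ replaces the convergence of the gains, the continuity argument, and the eigenvector analysis. The lower bounds follow from a trace identity, without reference to an optimal controller. The theorem, the algorithm, and the width threshold for bisection are due to [1]. No result of that paper is assumed below.

## II. Problem and Data

The plant is
$$
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Du_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^r$, and $\|w_k\|\le1$ in the Euclidean norm. For a feedback $u_k=Kx_k$, put $F_K=A+BK$ and $C_K=C+DK$. We write $\rho$ for spectral radius and abbreviate $\tau(S)=\operatorname{tr}(E^\top SE)$.

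We use two elementary Lyapunov facts about a real square matrix $G$.

- **(L1)** If $\rho(G)<1$, then $Y=Q+G^\top YG$ has the unique solution $\sum_{k\ge0}(G^k)^\top QG^k$, which is positive semidefinite when $Q$ is.
- **(L2)** If $Y\succ0$ and $Y-G^\top YG\succ0$, then $\rho(G)<1$.

### A. What is being minimised?

A pair $(\alpha,K)$ is *admissible* if $\rho(F_K)^2<\alpha<1$. By (L1), it determines a unique $P\succeq0$ with
$$
P=\alpha^{-1}F_KPF_K^\top+(1-\alpha)^{-1}EE^\top. \tag{2}
$$
Its ellipsoid, possibly degenerate, is $\mathcal E(P)=\{P^{1/2}v:\|v\|\le1\}$. Invariance means that $F_Kx+Ew\in\mathcal E(P)$ whenever $x\in\mathcal E(P)$ and $\|w\|\le1$. The objective and its infimum are
$$
J(\alpha,K)=\operatorname{tr}(C_KPC_K^\top),\qquad
J_\star=\inf_{(\alpha,K)\text{ admissible}}J(\alpha,K). \tag{3}
$$

### B. What the data determine

Measured transitions form the columns of matrices related by
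$$
\mathsf X^+=A\mathsf X+B\mathsf U+E\mathsf W,\qquad \mathsf Z=C\mathsf X+D\mathsf U. \tag{4}
$$

**Assumption 1.** The plant has $(A,B)$ controllable, $(C,A)$ observable, $C^\top D=0$, $D^\top D\succ0$, and $E\ne0$. Relations (4) hold exactly, and $M=[\mathsf X^\top\ \mathsf U^\top\ \mathsf W^\top]^\top$ has rank $n+m+r$.

This assumption and exact arithmetic are in force throughout. The Moore–Penrose inverse satisfies $MM^\dagger=I$, so
$$
\mathsf X^+M^\dagger=[A\ \ B\ \ E],\qquad \mathsf ZM^\dagger=[C\ \ D\ \ 0]. \tag{5}
$$
The closed-loop maps and quadratic forms that [1] assembles from these products therefore equal their model-based counterparts, and we use the model notation.

## III. A Policy Certificate from One Inequality

For symmetric $S$ and $0<\alpha\le1$, define the *residual*
$$
R_{\alpha,K}(S)=C_K^\top C_K+\alpha^{-1}F_K^\top SF_K-S. \tag{6}
$$
Suppose that $(\alpha,K)$ is admissible. Multiplying (6) by $P$ and taking traces gives $\operatorname{tr}(PR_{\alpha,K}(S))=J(\alpha,K)-\operatorname{tr}[S(P-\alpha^{-1}F_KPF_K^\top)]$. By (2), this is the *gap identity*
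$$
J(\alpha,K)=\frac{\tau(S)}{1-\alpha}+\operatorname{tr}\bigl(PR_{\alpha,K}(S)\bigr). \tag{7}
$$
Since $P\succeq0$, a matrix inequality for the residual yields a bound on $J$.

### A. Computing finite-horizon values

For $0<\alpha\le1$, value iteration starts at $S_0=0$. It splits
$$
H=[C\ D]^\top[C\ D]+\alpha^{-1}[A\ B]^\top S_j[A\ B]
$$
into state and input blocks and sets
$$
K_j=-H_{uu}^{-1}H_{ux},\qquad S_{j+1}=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}. \tag{8}
$$
Inductively $S_j\succeq0$ and $H_{uu}\succeq D^\top D\succ0$, so the iteration is well defined. We write $S_j(\alpha)$ when the parameter matters, and put
$$
\Delta_j=S_{j+1}-S_j,\qquad N=S_n(1).
$$
The following facts are standard. The argument for $N\succ0$ is the one in [1].

**Lemma 1 (Finite-horizon values).** *For $0<\alpha\le1$:*

*(a) $R_{\alpha,K}(S_j)\succeq R_{\alpha,K_j}(S_j)=\Delta_j\succeq0$ for all $K$ and $j$;*

*(b) $S_j\succeq N\succ0$ for $j\ge n$;*

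*(c) the sequence $S_j$ is bounded, and $\Delta_j\to0$.*

*Proof:* By completion of the square, $x^\top S_{j+1}x$ is the minimum over $u$ of $\|Cx+Du\|^2+\alpha^{-1}(Ax+Bu)^\top S_j(Ax+Bu)$, attained at $u=K_jx$. Comparison with $u=Kx$ gives the first two relations in (a). Induction gives
$$
x^\top S_jx=\min_{u_0,\dots,u_{j-1}}\sum_{k<j}\alpha^{-k}\|z_k\|^2\qquad(x_0=x,\ w\equiv0). \tag{9}
$$
Dropping terms or replacing the weights by one cannot increase this sum. Hence $\Delta_j\succeq0$, and $S_j\succeq N$ for $j\ge n$.

If $x^\top Nx=0$, some input makes $\|z_k\|^2=\|Cx_k\|^2+\|Du_k\|^2$ vanish for all $k<n$. Then $u_k=0$ and $CA^kx=0$ for $k<n$, so $x=0$ by observability.

By controllability, each $x$ can be steered to zero in $n$ steps and then kept there at no cost. Thus (9) is bounded in $j$. The bounded monotone sequence $S_j$ has increments tending to zero. $\square$

### B. Certifying a controller by its residual

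The next lemma is the main step. It obtains stability and a cost bound from the same comparison.

**Lemma 2 (Residual test).** *Let $0<\alpha<1$ and $0\le\varepsilon<1$. If a gain $K$ and a symmetric matrix $S$ satisfy*
$$
S\succeq N,\qquad R_{\alpha,K}(S)\preceq\varepsilon(1-\alpha)N, \tag{10}
$$
*then $(\alpha,K)$ is admissible and $(1-\varepsilon)J(\alpha,K)\le\tau(S)/(1-\alpha)$.*

*Proof:* Write $R=R_{\alpha,K}$. By (6) and Lemma 1(a) at parameter one,
$$
R(\alpha N)=R_{1,K}(N)+(1-\alpha)N\succeq(1-\alpha)N\succ0. \tag{11}
$$
Hence $R(S)\preceq\varepsilon R(\alpha N)$. The matrix $Y=S-\alpha N\succ0$ therefore satisfies
$$
Y-\alpha^{-1}F_K^\top YF_K=R(\alpha N)-R(S)\succ0,
$$
and (L2) gives $\rho(F_K)^2<\alpha$. Now apply (7), first to $S$ and then to $\alpha N$:
$$
J(\alpha,K)-\frac{\tau(S)}{1-\alpha}=\operatorname{tr}\bigl(PR(S)\bigr)\le\varepsilon\operatorname{tr}\bigl(PR(\alpha N)\bigr)\le\varepsilon J(\alpha,K).\qquad\square
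$$

As in [1], the gain $K_j$ is *accepted* if $R_{\alpha,K_j}(S)=0$ has a unique symmetric solution $S^{K_j}$ and this solution is positive definite. Put
$$
L_j=\frac{\tau(S_j)}{1-\alpha},\qquad U_j=\frac{\tau(S^{K_j})}{1-\alpha}.
$$
An *evaluation* at $\alpha$ with tolerance $\eta$ runs (8) until $K_j$ is accepted and $U_j-L_j\le\eta$. It returns that gain and the two values, denoted by $L(\alpha)$ and $U(\alpha)$.

**Proposition 1 (Evaluations and their ellipsoids).** *For $0<\alpha<1$ and $\eta>0$, the evaluation terminates. Its gain $K$ forms an admissible pair with $\alpha$, satisfies $J(\alpha,K)=U(\alpha)$, and has an invariant ellipsoid $\mathcal E(P)$.*

*Proof:* Every solution $S\succeq0$ of $R_{\alpha,K}(S)=0$ dominates $N$. Indeed, substituting the equation into itself and using (9) gives
$$
x^\top Sx\ge\sum_{k<n}\alpha^{-k}\|C_KF_K^kx\|^2\ge x^\top Nx.
$$
An accepted gain is therefore admissible, by Lemma 2 with $\varepsilon=0$, and (7) gives $J(\alpha,K_j)=U_j$. Conversely, an admissible gain is accepted: (L1) supplies a unique solution $S\succeq0$, and then $S\succeq N\succ0$.

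By Lemma 1(c), the values $L_j$ have an upper bound $\Lambda>0$. Take $\varepsilon=\eta/(\Lambda+\eta)$. By Lemma 1, the gain $K_j$ and the matrix $S_j$ satisfy (10) for all large $j$. For these $j$, Lemma 2 shows that $K_j$ is admissible, hence accepted, and that
$$
U_j-L_j\le\frac{\varepsilon}{1-\varepsilon}L_j\le\eta.
$$

Invariance is the usual Cauchy–Schwarz estimate (compare [4]). The closed convex set $\mathcal E(P)$ consists of the points $x$ with $y^\top x\le\|P^{1/2}y\|$ for all $y$. For such $x$ and $\|w\|\le1$, equation (2) gives
$$
\begin{aligned}
y^\top(F_Kx+Ew)&\le\|P^{1/2}F_K^\top y\|+\|E^\top y\|\\
&\le\left(\frac{\|P^{1/2}F_K^\top y\|^2}{\alpha}+\frac{\|E^\top y\|^2}{1-\alpha}\right)^{1/2}=\|P^{1/2}y\|.\qquad\square
\end{aligned}
$$

## IV. The Certificate for All Parameters

### A. One bound for the intervals and the tail

Let $(\alpha,K)$ be admissible and $\alpha\le b\le1$. Since $\alpha^{-1}\ge b^{-1}$, Lemma 1(a) gives $R_{\alpha,K}(S_j(b))\succeq R_{b,K}(S_j(b))\succeq0$. The gap identity turns this into
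$$
J(\alpha,K)\ge\frac{\tau(S_j(b))}{1-\alpha}\qquad\text{for every }j. \tag{12}
$$
If $b$ has been evaluated and $\alpha\in I=[a,b]$, it follows that
$$
J(\alpha,K)\ge\ell(I):=\frac{1-b}{1-a}L(b). \tag{13}
$$
The choice $b=1$, $j=n$ in (12) gives
$$
J(\alpha,K)\ge\frac{c}{1-\alpha},\qquad c:=\tau(N). \tag{14}
$$
Here $c>0$ because $N\succ0$ and $E\ne0$.

### B. Stopping the search

**Algorithm 1** (from [1]). The inputs are the data and a tolerance $\delta>0$. Every evaluation uses (5) and the tolerance $\eta=\delta/4$.

1. Evaluate at $1/2$. Put $U_{\rm s}=U(1/2)$ and $b_0=1-c/U_{\rm s}$.
2. Evaluate at $b_0$, and start with the partition $\mathcal I=\{[0,b_0]\}$.
3. Let $\overline J$ be the least upper value returned so far, with corresponding pair $(\widehat\alpha,\widehat K)$. Put $\underline J=\min\{U_{\rm s},\min_{I\in\mathcal I}\ell(I)\}$.
4. If $\overline J-\underline J\le\delta$, obtain $\widehat P$ from (2) for this pair and return $(\widehat\alpha,\widehat K,\widehat P,\underline J,\overline J)$.
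5. Otherwise select an interval with least $\ell(I)$, evaluate at its midpoint, replace it by its two halves, and go to step 3.

**Theorem 1 (Finite global certificate [1]).** *Let Assumption 1 hold and let $\delta>0$. In exact arithmetic, Algorithm 1 stops after finitely many steps, and its output satisfies*
$$
\rho(F_{\widehat K})^2<\widehat\alpha<1,\qquad\mathcal E(\widehat P)\text{ is invariant}, \tag{15}
$$
$$
\underline J\le J_\star\le J(\widehat\alpha,\widehat K)=\overline J,\qquad\overline J-\underline J\le\delta. \tag{16}
$$
*No stabilising gain has to be supplied, and $J_\star$ need not be attained.*

*Proof:* By Proposition 1 and (14), the first evaluation ends with $U_{\rm s}\ge2c$. Thus $b_0\in[1/2,1)$. All later evaluations take place in $(0,b_0]$, so Proposition 1 applies to each of them. It gives (15) and $J_\star\le J(\widehat\alpha,\widehat K)=\overline J$.

Consider any admissible pair. If $\alpha\ge b_0$, then $J(\alpha,K)\ge U_{\rm s}$ by (14). Otherwise $\alpha$ lies in some $I\in\mathcal I$, and $J(\alpha,K)\ge\ell(I)$ by (13). Hence $\underline J\le J_\star$, and (16) holds when the algorithm stops.

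Suppose that the test in step 4 fails. Then $\underline J<\overline J-\delta<U_{\rm s}$, so the selected interval $I=[a,b]$ has $\ell(I)=\underline J$. Since also $L(b)\ge U(b)-\eta\ge\overline J-\eta$,
$$
\delta-\eta<L(b)-\ell(I)=\frac{b-a}{1-b}\,\ell(I)\le\frac{b-a}{1-b_0}\,U_{\rm s}.
$$
Only intervals longer than $h=(\delta-\eta)(1-b_0)/U_{\rm s}>0$ are therefore split. After any split, every member of $\mathcal I$ is longer than $h/2$, so there are fewer than $2/h$ members. Each split adds one member, and the search must stop. $\square$

## V. Comparison and Examples

### A. Matched proof steps

The table lists the steps that have changed. Nothing in this section is needed for Theorem 1.

| Claim | Proof in [1] | Proof here |
|---|---|---|
| Greedy gains become admissible | Cited convergence to the stabilising LQR gain | Lemma 2 |
| The bounds at a fixed parameter close | Continuity of the Lyapunov solution near that gain | Lemma 2 |
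| Accepted gains are admissible | Eigenvector analysis, with observability for the boundary case | Lemma 2 with $\varepsilon=0$ |
| Interval and tail bounds hold | Infinite-horizon optimality and ordering of the value matrices in $\alpha$ | Inequality (12) |

Controllability and observability are each used once, in Lemma 1.

In [1], $J_\star$ is written as an infimum over $\alpha$ of a minimum over $K$. Our proof does not need the inner minimum to exist, but its existence follows quickly. The iterates $S_j$ converge to some $S\succeq N$, and by (8) the gains converge to some $K$ with $R_{\alpha,K}(S)=0$. Lemma 2 makes $K$ admissible with $J(\alpha,K)\le\lim L_j$. By (12) with $b=\alpha$, no admissible gain does better.

### B. Two diagnostic cases

Both plants below come from [1]. The first shows why the residual is compared with $N$ and not with the state penalty. Take
$$
A=\begin{bmatrix}1&0.2\\0&1\end{bmatrix},\qquad B=E=\begin{bmatrix}0.02\\0.2\end{bmatrix},\qquad z=\begin{bmatrix}x_1\\0.3u\end{bmatrix}.
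$$
Here $C^\top C$ is singular, so $\Delta_j\to0$ does not by itself yield $\Delta_j\preceq\varepsilon C^\top C$. Two steps of (8) at parameter one give the positive definite form
$$
x^\top Nx=x_1^2+\tfrac{225}{226}(x_1+0.2x_2)^2.
$$
This single matrix serves in (10) for every $\alpha\in(0,1)$.

The second plant is used in [1] to warn that a small increment does not imply stability. It has $A=1.1$, $B=E=1$, $z=[10^{-7}x\ \ u]^\top$, and $\alpha=1/2$. The gain $K_0=0$ is not stabilising, although $\Delta_0=10^{-14}$. This agrees with Lemma 2, because $N=10^{-14}$ as well. The increment is twice $(1-\alpha)N$ and $S_0=0$, so both conditions in (10) fail.

## VI. Conclusion

Under the original hypotheses, the certificate of [1] follows from finite-horizon dynamic programming, the gap identity (7), and the strict Bellman inequality (11). The identity supplies every cost bound. The inequality turns a small residual into admissibility and a small relative gap. The resulting proof never has to identify an optimal controller.
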